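# Ex-Ante Fair Recommendation: $\sqrt T$ Regret for One Side, $T^{2/3}$ for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Chen, Liang, Golrezaei and Bouneffouf, a platform maximizes revenue while promising every item and user type a fraction of its outcome under a solution that is fair to its own group. The platform cannot observe whether it keeps these promises, and the known cumulative regret is of order $T^{2/3}$. We identify the source of this cost when fairness is assessed *ex ante*, that is, in expectation over the learning process. We assume probabilities bounded away from the boundary, bi-Lipschitz utilities, and Lipschitz promises, which covers maxmin, Kalai–Smorodinsky and Nash fairness. For fixed item revenues, an efficient algorithm has regret $\widetilde O(\sqrt T)$ uniformly over instances when only items are protected, or when only users are protected at a level below one. For every pair of non-vacuous fairness levels in $(0,1)$, protecting both sides forces regret $\Omega(T^{2/3})$ in a market with three items and two user types. Between these cases, the worst-case regret over instances with a large condition number $H$ is $\min\{\sqrt{HT},T^{2/3}\}$, up to logarithms and factors independent of $H$ and $T$.

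## 1. Introduction

A recommendation platform answers to its sellers and its customers as well as to its own revenue. Chen et al. (2023) model this by a linear program, Problem (FAIR). Each item and each user type is entitled to a fraction of what it would receive under a solution fair to its own group. These entitlements are counterfactual. A user's entitlement depends on her favorite item, which the platform may never want to show. An item's entitlement depends on an allocation that the platform may never run. When purchase probabilities must be learned, their algorithm FORM has cumulative regret $\widetilde O(T^{2/3})$ over $T$ rounds, whereas ordinary bandits admit $\sqrt T$.

There is a natural explanation for the gap. Knowing an entitlement to accuracy $\varepsilon$ can take $\varepsilon^{-2}$ unprofitable recommendations, and an error of $\varepsilon$ costs $\varepsilon T$. Sinha et al. (2021) turn this reasoning into a $T^{2/3}$ lower bound in a related model.

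The explanation presumes that a platform must know an entitlement in order to honor it. Yet Problem (FAIR) constrains only the expected outcome of a lottery, and a learning algorithm is itself a lottery. A user who visits once, without seeing the platform's data, faces the expectation over both. We call fairness in this sense *ex ante*, and we ask: (1) *Can a platform honor entitlements ex ante without paying to learn them?* and (2) *Is it harder to learn to be fair to two sides than to one?* Both answers are yes under the regularity conditions of Section 2. We make three contributions.

1. **An algorithm that explores to a random depth (FORD).** If the optimal solutions of Problem (FAIR) are locally $H$-Lipschitz in the entitlements and $H\le T^{1/3}$, FORD has ex-ante revenue and fairness regret $\widetilde O(\sqrt{HT})$ (Theorem 1). For fixed $H$, most runs estimate the entitlements only to accuracy about $T^{-1/4}$. Rare runs explore further and correct the error of all the others.

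2. **A matching lower bound.** Fix any item and user fairness levels in $(0,1)$ for which the user constraints are not vacuous. In a market with three items and two user types, every algorithm has worst-case regret $\Omega(\min\{\sqrt{HT},T^{2/3}\})$ over $H$-conditioned instances, for all large $H$ and $T$ (Theorem 2). This holds even if violations may cancel across rounds and across runs.

3. **A separation between one side and two.** For fixed item revenues, $H$ is bounded over all instances if only items are protected, or if only users are protected at a level below one (Proposition 4). Either side alone therefore costs $\widetilde O(\sqrt T)$, while the two together can cost $\widetilde\Theta(T^{2/3})$ (Theorem 3). Adding an arbitrarily small, fully known visibility quota to user fairness is enough to cause the jump.

Ex-ante fairness is weaker than the measure of Chen et al., which conditions on the platform's history. Our lower bound therefore applies to their measure too, but our $\sqrt T$ bounds do not. In their measure, one-sided FORD has fairness regret $\widetilde O(T^{3/4})$. No algorithm with its ex-ante guarantee can improve that exponent in general (Proposition 5).

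### 1.1. Related Works

**Fairness with unknown entitlements.** We use the model of Chen et al. (2023). Greenwood et al. (2024) study the offline tradeoff between item and user fairness. Sinha et al. (2021) prove an $\Omega(T^{2/3})$ bound for playing the cheapest arm whose mean is within a given factor of the best. Manupriya et al. (2025) promise each of several agents a fraction of its best reward, and obtain welfare regret $\widetilde O(\sqrt T)$ with fairness regret $\widetilde O(T^{3/4})$. The lowest level of FORD follows their design of $\sqrt T$ exploration rounds and then an optimistic linear program. In fair division, Procaccia et al. (2024) and Schiffer and Zhang (2025) obtain exponent $2/3$ for envy-freeness, and the latter obtain $1/2$ for proportionality. These learning results all assess fairness on the realized history.

**Bandits with constraints.** With known thresholds, optimism gives $\sqrt T$ rates (Agrawal and Devanur 2014). Expected cumulative violation is a customary measure in this literature (e.g., Liu et al. 2021). Our lower bound uses that measure, and our upper bounds use a stronger one. Our condition number is a local form of the sensitivity constant of Cook et al. (1986), whose exchange argument we adapt.

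**Sampling without estimating.** A Bernoulli factory turns a coin of unknown bias $p$ into one of bias $f(p)$ (Keane and O'Brien 1994). For Lipschitz $f$ bounded away from $0$ and $1$, Nacu and Peres (2005) need more than $n$ tosses with probability only $O(n^{-1/2})$. We borrow nested envelopes from this literature (see also Łatuszyński et al. 2011), and a random level of accuracy from Rhee and Glynn (2015). Dughmi et al. (2017) use factories to enforce incentive constraints in expectation. Our target, the solution of a linear program, is discontinuous in the unknown parameters, so these constructions do not apply to it directly.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $\Delta_N^M$ for the $N\times M$ matrices with columns in $\Delta_N$. Unmarked norms are maximum norms. Inequalities, positive parts and the addition of scalars act entrywise.

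### 2.1. Platform's Recommendation Problem

There are $N$ items with known revenues $r_i\in(0,1]$, and $M$ user types. A user has type $j$ with probability $p_j$ and, if shown item $i$, buys it with probability $y_{ij}$. The unknown instance $\theta=(p,y)$ lies in
$$\Theta=\{p\in\Delta_M:p\ge\underline p\}\times[\underline y,\overline y]^{N\times M},\qquad \underline p>0,\quad 0<\underline y<\overline y<1 .$$
A recommendation $x\in\Delta_N^M$ shows item $i$ to type $j$ with probability $x_{ij}$. Revenue, item outcomes and user outcomes are
$$\mathrm{rev}(x,\theta)=\sum_{i,j}r_ip_jy_{ij}x_{ij},\qquad O^{\mathtt I}_i(x,\theta)=\sum_jp_j\,g(y_{ij})\,x_{ij},\qquad O^{\mathtt U}_j(x,\theta)=\sum_iu(y_{ij})\,x_{ij}.$$

Here $g\equiv1$ (*visibility*) or $g(y)=y$ (*marketshare*). The third item outcome of Chen et al., item revenue, becomes marketshare when the constraint of item $i$ is divided by $r_i$. This changes its violation by a constant factor, so we do not treat it separately.

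The known utility $u:[\underline y,\overline y]\to(0,1]$ is increasing, with difference quotients in $[\kappa,B]$ for some $\kappa>0$ and $B\ge1$. After scaling, this covers the logit, probit and exponential-valuation utilities of Chen et al.

### 2.2. Entitlements

Let $f^{\mathtt I}(\theta)\in\Delta_N^M$ be an item-fair solution, given by a known rule. For fairness levels $\delta^{\mathtt I},\delta^{\mathtt U}\in[0,1]$, the *entitlements* are
$$b^{\mathtt I}_i(\theta)=\delta^{\mathtt I}O^{\mathtt I}_i(f^{\mathtt I}(\theta),\theta),\qquad b^{\mathtt U}_j(\theta)=\delta^{\mathtt U}\max_iu(y_{ij}).$$
The set $\mathcal S$ of protected stakeholders contains the items if $\delta^{\mathtt I}>0$ and the user types if $\delta^{\mathtt U}>0$. For $b\in\mathbb R^{\mathcal S}$, define
$$\mathrm{LP}(\theta,b):\qquad\max_{x\in\Delta_N^M}\ \mathrm{rev}(x,\theta)\quad\text{s.t.}\quad O_s(x,\theta)\ge b_s\quad\forall s\in\mathcal S .$$
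Problem (FAIR) is $\mathrm{LP}(\theta,b(\theta))$. We call $\theta$ *feasible* if this program is feasible, and we let $x^\star$ be an optimal solution. If $\delta^{\mathtt I}+\delta^{\mathtt U}\le1$, mixing the two single-sided fair solutions shows that every instance is feasible.

We treat the platform as stakeholder $0$, with $O_0=\mathrm{rev}$ and $b_0(\theta)=\mathrm{rev}(x^\star,\theta)$. For each $s\in\mathcal S\cup\{0\}$, the outcome $O_s$ lies in $[0,1]$, is nondecreasing in $y$, and satisfies
$$|O_s(x,\theta')-O_s(x,\theta)|\le M\|p'-p\|+B\sum_{i,j}x_{ij}|y'_{ij}-y_{ij}|.\tag{1}$$

**Assumption 1.** For every $s\in\mathcal S$, the entitlement $b_s$ is positive and $B$-Lipschitz on $\Theta$.

The item-fair solution itself need not be unique or continuous.

**Proposition 1.** *For maxmin, Kalai–Smorodinsky and Nash item fairness, Assumption 1 holds once $B\ge3N(1/\underline p+1/\underline y)$.*

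The proof is in Appendix A.

### 2.3. The Condition Number

**Definition 1 (Conditioning).** For $H\ge1$, an instance $\theta$ is *$H$-conditioned* if the following holds. Let $\theta'\in\Theta$ be within $1/H$ of $\theta$, and let $b,b'$ be within $1/H$ of $b(\theta)$, with $\mathrm{LP}(\theta',b)$ and $\mathrm{LP}(\theta',b')$ both feasible. Then for every optimal $x$ of the first program, there is an optimal $x'$ of the second with $\|x-x'\|\le H\|b-b'\|$. The *condition number* $H(\theta)\in[1,\infty]$ is the infimum of such $H$.

The property is preserved when $H$ increases. The two programs share the same $\theta'$, so the definition allows ties, degeneracy, and jumps of the optimal solution as $y$ varies.

## 3. Fair Online Recommendation with Random Depth

### 3.1. Online Setting and Goals

Users arrive independently over a known horizon $T$. In round $t$, the algorithm chooses $x_t\in\Delta_N^M$ from its past observations and internal randomness. It sees the user's type, draws an item from the corresponding column, and observes whether the item is bought.

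**Definition 2 (Regrets).** For a feasible $\theta$, let $d_{t,s}=b_s(\theta)-O_s(x_t,\theta)$ be the shortfall of stakeholder $s$ in round $t$. Define
$$\mathcal R_{\rm ante}=\max_{s\in\mathcal S\cup\{0\}}\sum_{t=1}^T(\mathbb E\,d_{t,s})^+,\qquad \mathcal R_{\rm net}=\max_{s\in\mathcal S\cup\{0\}}\sum_{t=1}^T\mathbb E\,d_{t,s},\qquad \mathcal R_{\rm post}=\mathbb E\max_{s\in\mathcal S}\sum_{t=1}^T(d_{t,s})^+ .$$

The first two measures include revenue regret. The *ex-ante regret* $\mathcal R_{\rm ante}$ allows no cancellation across rounds, and $\mathcal R_{\rm net}\le\mathcal R_{\rm ante}$. The third is $T$ times the expected fairness regret of Chen et al. The notation $\widetilde O$ hides factors polynomial in $\log T$, $M$, $N$, $B$ and $1/\underline p$.

### 3.2. Challenges of the Online Setting

**(1) Unbiased entitlements are not enough.** The optimal revenue is concave in $b$. Near a kink, mean-zero noise in $b$ causes a first-order loss. The correction must therefore be made to the recommendation, which may lie on the boundary of the simplex.

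**(2) Learning and correcting interfere.** The solution can jump as $y$ varies, so the platform must keep learning about the items that it shows. If those data depended on the depth of exploration, a deep run would not know the error that it has to correct.

### 3.3. Algorithm Description

An *exploration round* shows a uniformly random item and records the type, the item and the purchase decision. From the first $k$ records, form the empirical type frequencies and purchase rates, using an arbitrary value for unseen pairs. Let $\hat\theta(k)$ be a nearest point of $\Theta$. Put
$$\Lambda=\log(5MNT^2),\qquad A=8N\Lambda/\underline p .$$
All ties are broken by fixed rules.

**Algorithm 1 (FORD).** *Input:* $H\ge1$ and an integer $n\ge A(8MNBH)^2$.

1. **Initialization.** Let $K$ be the least positive integer with $4^Kn\ge T/H$. For $0\le\ell\le K$, let $n_\ell=4^\ell n$, $\rho_\ell=\sqrt{A/n_\ell}$ and $\hat\theta_\ell=\hat\theta(n_\ell)$. Set $q=4NBH\rho_0\le\frac12$ and
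$$w_0=1-q,\qquad w_\ell=q2^{-\ell}\quad(1\le\ell<K),\qquad w_K=q2^{1-K}.$$
Draw a *depth* $\ell^*$ with $\mathbb P(\ell^*=0)=1-2q$ and $\mathbb P(\ell^*=\ell)=2w_\ell$ for $\ell\ge1$. Explore for $n$ rounds.

2. For $t=n+1,\dots,T$:

   (a) **Form an optimistic instance $\theta_t=(p_t,y_t)$.** Let $p_t$ be an admissible arrival vector nearest to the type frequencies so far, and let $\pi_t=\sqrt{A/(t-1)}$. Suppose the pair $(i,j)$ has occurred $c_{t,ij}$ times in *learning rounds* (step (d)), with purchase rate $m_{t,ij}$. Set
   $$y_{t,ij}=\min\Big\{\hat y_{0,ij}+\rho_0,\ m_{t,ij}+\sqrt{\Lambda/(2c_{t,ij})}\Big\},$$
   clipped to $[\underline y,\overline y]$. The second term is $+\infty$ if $c_{t,ij}=0$.

   (b) **Solve one program per level.** For each $\ell$ whose estimate $\hat\theta_\ell$ is available, let $b_t^\ell=b(\hat\theta_\ell)-B\rho_\ell-M\pi_t$. Let $X_t^\ell$ be an optimal solution of $\mathrm{LP}(\theta_t,b_t^\ell)$, chosen nearest to $X_t^{\ell-1}$ if $\ell\ge1$.

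   (c) **Split the solutions into layers.** Let $F_t^\ell=(X_t^\ell-q2^{-\ell}/N)^+$ for $\ell<K$, and $F_t^K=X_t^K$. Obtain $Y_t^\ell$ by rescaling each column of $F_t^\ell-\sum_{k<\ell}w_kY_t^k$ to sum to one. If a required program is infeasible, or this matrix has a negative entry or a zero column, let $Y_t^\ell$ be uniform.

   (d) **Recommend.** Toss a fair coin. On heads, the round is a *learning round* and uses $Y_t^0$. On tails, explore if fewer than $n_{\ell^*}$ records have been collected, and otherwise use $Y_t^{\ell^*}$.

We regard the coin as part of the draw of the item, so $x_t$ is the average of the two recommendations in step (d).

**Layers.** The matrix $F_t^\ell$ is the part of the level-$\ell$ solution that no further exploration can take away. Only a fraction $q2^{-\ell}$ of the traffic remains undecided, so only a proportional share of runs needs to explore further. Averaged over the depth, the layers reproduce the most accurate solution $X_t^K$.

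**Common learning rounds.** Learning rounds use $Y_t^0$ at every depth. Hence $\theta_t$ does not depend on the depth, and a deep run knows exactly what the shallower runs would have done. Each round solves $O(\log T)$ linear programs of polynomial size.

### 3.4. Theoretical Analysis

**Theorem 1 (Performance of FORD).** *Suppose that Assumption 1 holds and that $\theta$ is feasible and $H$-conditioned. Then*
$$\mathcal R_{\rm ante}=\widetilde O\big(n+HT/n\big),\qquad \mathcal R_{\rm post}=\widetilde O\big(n+HT/\sqrt n\big).$$
*In particular, $n=\lceil\max\{\sqrt{HT},A(8MNBH)^2\}\rceil$ gives $\mathcal R_{\rm ante}=\widetilde O(\sqrt{HT}+H^2)$. This is $\widetilde O(\sqrt{HT})$ when $H\le T^{1/3}$.*

The proof is in Appendix B. For larger $H$, exploring and then committing gives $\widetilde O(T^{2/3})$, the rate of Chen et al. (Appendix B.3). The next theorem matches both bounds.

**Theorem 2 (Lower bound).** *Let $\delta^{\mathtt I},\delta^{\mathtt U}\in(0,1)$ with $\delta^{\mathtt U}u(\overline y)>u(\underline y)$. Consider the market with*
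$$N=3,\qquad M=2,\qquad r=(1,\ 1/2,\ \underline y/2),\qquad \underline p\le(1-\delta^{\mathtt I})\underline y/4,$$
*either item outcome, and any item-fair rule satisfying Assumption 1. There are constants $c,H_0,T_0>0$ such that, for all $H\ge H_0$ and $T\ge T_0$, every algorithm has*
$$\mathcal R_{\rm net}\ge c\min\{\sqrt{HT},\ T^{2/3}\}$$
*on some feasible $H$-conditioned instance.*

The proof is in Appendix C. If $\delta^{\mathtt U}u(\overline y)\le u(\underline y)$, every recommendation satisfies the user constraints. The condition on $\delta^{\mathtt U}$ therefore excludes only this vacuous case.

### 3.5. Extensions

The following two results are proved in Appendix E, under Assumption 1.

**Unknown conditioning.** The platform need not be given $H$, although we make no claim of efficiency in that case.

**Proposition 2.** *A single algorithm has $\mathcal R_{\rm ante}=\widetilde O(\min\{\sqrt{H(\theta)T},T^{2/3}\})$ on every feasible instance. If $u$ is real-analytic, then $H(\theta)<\infty$ for almost every $\theta$.*

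**No expected shortfall.** When the constraints have slack, the promises can be kept in full over the horizon.

**Proposition 3.** *Let $\delta^{\mathtt I}+\delta^{\mathtt U}<1$ and $\sigma_0=(1-\delta^{\mathtt I}-\delta^{\mathtt U})\min\{\underline y/N,u(\underline y)\}$. For fixed $H$ and all large $T$, a variant of FORD has expected revenue regret $\widetilde O(\sqrt{HT}/\sigma_0)$ on every $H$-conditioned instance, and $\mathbb E\sum_tO_s(x_t,\theta)\ge Tb_s(\theta)$ for every $s\in\mathcal S$.*

## 4. One-Sided versus Two-Sided Fairness

The usual bounds on the sensitivity of a linear program diverge near a singular basis. With one protected side, the true sensitivity stays bounded. Let $\gamma$ be the least nonzero value of $|r_i-r_k|$, with $\gamma=1$ if all revenues are equal.

**Proposition 4 (One-sided problems are well conditioned).** *Every $\theta\in\Theta$ is $H$-conditioned in each of the following cases.*

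*(i) Only items are protected ($\delta^{\mathtt U}=0$), and $H=N/(\underline p\,\underline y^2)$.*

*(ii) Only users are protected ($\delta^{\mathtt I}=0$), $\delta^{\mathtt U}<1$, and*
$$H=\max\Big\{\frac{B+1}\sigma,\ \frac{1/\sigma+1/\kappa}{\gamma\,\underline y}\Big\},\qquad\text{where }\sigma=\frac{(1-\delta^{\mathtt U})\,u(\underline y)}2 .$$

The proof is in Appendix D. Combining it with Theorems 1 and 2 and Appendix B.3 gives our main conclusion.

**Theorem 3 (One side versus two).** *Suppose that Assumption 1 holds.*

*(i) If $\delta^{\mathtt U}=0$, or if $\delta^{\mathtt I}=0$ and $\delta^{\mathtt U}<1$, then in every market FORD has $\mathcal R_{\rm ante}=\widetilde O(\sqrt T)$ and $\mathcal R_{\rm post}=\widetilde O(T^{3/4})$, uniformly over $\Theta$. The hidden factors are also polynomial in the constant $H$ of Proposition 4.*

*(ii) If $\delta^{\mathtt I},\delta^{\mathtt U}\in(0,1)$ and $\delta^{\mathtt U}u(\overline y)>u(\underline y)$, then in the market of Theorem 2 the minimax values of $\mathcal R_{\rm ante}$ and $\mathcal R_{\rm net}$ over feasible instances are both $\widetilde\Theta(T^{2/3})$.*

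**Why the second side matters.** Under user fairness alone, the platform trades revenue for utility only between items of different prices. The price gap keeps the utilities of those items apart, so a small change in an entitlement moves little traffic.

A binding item constraint acts as a subsidy, and the subsidy can close the price gap. Two items may then differ by only about $\Delta$ in both utility and subsidized revenue. A change of $\varepsilon$ in a user's entitlement now requires moving about $\varepsilon/\Delta$ of her traffic. When $\varepsilon$ and $\Delta$ are both of order $T^{-1/3}$, rare runs cannot supply the correction.

**Fairness on the realized history.** In the one-sided case, FORD has positive depth with probability $\widetilde O(T^{-1/4})$, and such a run may be unfair throughout the horizon. The resulting $T^{3/4}$ is unavoidable in general. The proof, in Appendix E, adapts the indistinguishability argument of Sinha et al. (2021).

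**Proposition 5.** *Let $\delta^{\mathtt I}=0$, $\delta^{\mathtt U}<1$ and $\delta^{\mathtt U}u(\overline y)>u(\underline y)$. There are a market with $N=3$, $M=1$ and constants $c,C>0$ with the following property. If an algorithm has $\mathcal R_{\rm net}\le R$ on every instance, where $R\ge1$, then $\mathcal R_{\rm post}\ge cT/\sqrt R-CR$ on some instance.*

## 5. Conclusion and Future Directions

Under ex-ante fairness, unobservable entitlements do not by themselves force regret $T^{2/3}$. The worst-case rate is set by how far the optimal recommendation must move when an entitlement changes. For fixed revenues, that sensitivity is bounded in the one-sided cases of Proposition 4 and can be unbounded with two sides.

We have not optimized the dependence on $M$ and $N$. Two further questions are (i) whether the separation persists for assortments, and (ii) which other families of constraints can be combined with bounded conditioning.

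# Appendices

## A. Proof of Proposition 1

User entitlements are positive and $B$-Lipschitz because $u$ is. For items, write outcomes as $\sum_jL_{ij}x_{ij}$ with $L>0$. Suppose that two instances satisfy $\|\log L-\log L'\|\le\varepsilon$, and let $o,o'$ be their fair outcome vectors. We show that these are positive and that $\|\log o-\log o'\|\le3N\varepsilon$. This suffices, since $\log L$ is $(1/\underline p+1/\underline y)$-Lipschitz in $\theta$ and outcomes are at most one.

**Maxmin fairness.** At an optimum all outcomes are equal, since otherwise an item above the minimum could pass some traffic to all the others. The common value is positive, monotone in $L$, and homogeneous of degree one. It therefore changes by a factor of at most $e^\varepsilon$.

**Kalai–Smorodinsky fairness.** This is maxmin fairness after row $i$ is divided by $\sum_jL_{ij}$. The common share changes by a factor of at most $e^{2\varepsilon}$, and each outcome by a factor of at most $e^{3\varepsilon}$.

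**Nash fairness.** Let $x,x'$ maximize the sum of log outcomes in the two instances, so that $o,o'>0$. Put $c_j=\max_iL_{ij}/o_i$. By first-order optimality, $x_{ij}>0$ implies $L_{ij}/o_i=c_j$. Hence $\sum_jc_jx_{ij}=1$ for each $i$.

Let $z_i=\log(o'_i/o_i)$. Suppose that a nonempty $S\subseteq[N]$ satisfies $z_i-z_k>2\varepsilon$ for all $i\in S$ and $k\notin S$. Let $J$ be the set of types $j$ with $x'_{ij}>0$ for some $i\in S$. For such a pair $(i,j)$ and any $k\notin S$, optimality of $x'$ gives
$$L_{ij}/o_i\ge e^{z_i-z_k-2\varepsilon}L_{kj}/o_k>L_{kj}/o_k .$$
So $x$ gives every type in $J$ entirely to $S$, and $\sum_{j\in J}c_j\le|S|$. Therefore
$$\sum_{i\in S}e^{z_i}=\sum_{i\in S}\sum_{j\in J}\frac{L'_{ij}x'_{ij}}{o_i}\le e^\varepsilon\sum_{j\in J}c_j\le e^\varepsilon|S|,$$
which gives $\min_{i\in S}z_i\le\varepsilon$.

If $S\ne[N]$, exchanging the two instances gives $\max_{k\notin S}z_k\ge-\varepsilon$, contradicting the assumed gap. So consecutive sorted values of $z$ differ by at most $2\varepsilon$. Taking $S=[N]$ in both directions gives $\min z\le\varepsilon$ and $\max z\ge-\varepsilon$. Thus $\|z\|\le(2N-1)\varepsilon$. ∎

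## B. Proof of Theorem 1

The proof uses Assumption 1 only through the Lipschitz property of $b$. We assume $n<T$, since the bounds are otherwise trivial.

### B.1. Definitions and Lemmas

**A common sample space.** For every $t\ge1$, including $t>T$, draw in advance the user's type, the coin, and two uniform variables that generate the item and the purchase. Call this collection $\omega$. It is independent of $\ell^*$. Count rounds $1,\dots,n$ as tails. Define the $k$th record as what exploration would reveal in the $k$th tails round. The records are i.i.d., and a run of depth $\ell$ observes the first $n_\ell$ of them, as far as the horizon allows.

By induction on $t$, the instance $\theta_t$, the matrix $Y_t^0$ and the data from learning rounds are functions of $\omega$ alone. We may thus define $\hat\theta_\ell$, $X_t^\ell$ and $Y_t^\ell$ for *all* $\ell\le K$ as functions of $\omega$, whether or not the run computes them.

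**Lemma 1 (Estimation).** *For every $k\ge1$, $\mathbb P(\|\hat\theta(k)-\theta\|>\sqrt{A/k})\le T^{-2}$.*

*Proof.* The claim is trivial for $k<A$. For $k\ge A$, the Chernoff bound shows that a given pair has at least $k\underline p/(2N)$ records, except with probability $e^{-k\underline p/(8N)}\le e^{-\Lambda}$. Given such a count, Hoeffding's inequality bounds the error of its purchase rate by $\sqrt{A/(8k)}$, except with probability $2e^{-\Lambda}$. The same bound holds for each type frequency. Projection onto $\Theta$ at most doubles the error. The total failure probability is at most $5MNe^{-\Lambda}=T^{-2}$. ∎

**Good event.** Let $\mathcal E$ be the event, determined by $\omega$, that:

- $\|\hat\theta_\ell-\theta\|\le\rho_\ell$ for all $\ell\le K$;
- $\|p_t-p\|\le\pi_t$ for all $n<t\le T$;
- $|m_{t,ij}-y_{ij}|\le\sqrt{\Lambda/(2c_{t,ij})}$ whenever $t\le T$ and $c_{t,ij}\ge1$.

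Lemma 1, Hoeffding's inequality, and a union bound over levels, rounds and counts give $\mathbb P(\mathcal E^c)=O(1/T)$. On $\mathcal E$,
$$0\le y_{t,ij}-y_{ij}\le\min\Big\{2\rho_0,\ 2\sqrt{\Lambda/(c_{t,ij}+1)}\Big\}.\tag{2}$$

**Lemma 2 (Layers).** *On $\mathcal E$, for every $n<t\le T$, the solution $x^\star$ is feasible for each $\mathrm{LP}(\theta_t,b_t^\ell)$, and $\sum_{\ell=0}^Kw_\ell Y_t^\ell=X_t^K$.*

*Proof.* Since $b$ is $B$-Lipschitz,
$$b(\theta)-M\pi_t-2B\rho_\ell\le b_t^\ell\le b(\theta)-M\pi_t .\tag{3}$$
Monotonicity in $y$ and (1) give
$$O_s(x^\star,\theta_t)\ge b_s(\theta)-M\pi_t\qquad\text{for all }s\in\mathcal S\cup\{0\}.\tag{4}$$
This proves feasibility.

We have $\pi_t\le\rho_0$ and $(2B+M)\rho_0\le1/H$. So $\theta_t$ and all the $b_t^\ell$ lie in the neighborhoods of Definition 1. We now drop the index $t$. By (3), $\|b^{\ell+1}-b^\ell\|\le2B\rho_\ell$, and hence
$$\|X^{\ell+1}-X^\ell\|\le2BH\rho_\ell=q2^{-\ell}/(2N).$$
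It follows that $X^{\ell+1}-q2^{-\ell-1}/N\ge X^\ell-q2^{-\ell}/N$, so $0\le F^0\le\dots\le F^K$. Also, each column of $F^\ell$ sums to at least $w_0+\dots+w_\ell$. This sum is $1-q2^{-\ell}$ for $\ell<K$ and $1$ for $\ell=K$.

Let $Z^\ell=\sum_{k\le\ell}w_kY^k$, with $Z^{-1}=F^{-1}=0$. We show by induction that $Z^\ell\le F^\ell$. If $Z^{\ell-1}\le F^{\ell-1}$, then $F^\ell-Z^{\ell-1}$ is nonnegative and has column sums at least $w_\ell$. So the fallback in step (c) is not used, and $w_\ell Y^\ell\le F^\ell-Z^{\ell-1}$, as required.

Finally, $Z^K\le X^K$, and both matrices have unit column sums. They are therefore equal. ∎

### B.2. Bounding the Regrets

**(1) Shortfall of the deepest solution.** Work on $\mathcal E$. For $s\in\mathcal S$, feasibility of $X_t^K$ and (3) give
$$O_s(X_t^K,\theta_t)\ge b_s(\theta)-M\pi_t-2B\rho_K .$$
The same holds for $s=0$, by optimality of $X_t^K$ and (4). By Lemma 2, $X_t^K=(1-q)Y_t^0+qY'$ for some $Y'\in\Delta_N^M$. Using (1) and (2), we obtain for every $s\in\mathcal S\cup\{0\}$
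$$b_s(\theta)-O_s(X_t^K,\theta)\le e_t:=2B\rho_K+2M\pi_t+2BMq\rho_0+2B\sum_{i,j}Y^0_{t,ij}\sqrt{\frac{\Lambda}{c_{t,ij}+1}} .\tag{5}$$

Given the past, round $t$ is a learning round with pair $(i,j)$ with probability $p_jY^0_{t,ij}/2$. In that case $c_{t,ij}$ increases by one. Hence, by the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{t>n}\sum_{i,j}\frac{Y^0_{t,ij}}{\sqrt{c_{t,ij}+1}}\le\frac2{\underline p}\,\mathbb E\sum_{i,j}2\sqrt{c_{T+1,ij}}\le\frac4{\underline p}\sqrt{MNT}.$$
Moreover $T\rho_K\le\sqrt{AHT}$, $\sum_t\pi_t\le2\sqrt{AT}$ and $q\rho_0=4NBAH/n$. Thus
$$\sum_{t>n}\mathbb E\,e_t=\widetilde O\big(\sqrt{HT}+HT/n\big).\tag{6}$$

**(2) Cost of exploration.** By the choice of $K$, we have $n_K\le4\max\{n,T/H\}$. Since $w_\ell\le2q2^{-\ell}$ for $\ell\ge1$,
$$\mathbb E\,n_{\ell^*}\le n+8q2^Kn=n+8q\sqrt{n\,n_K}\le9n+64NB\sqrt{AHT}.\tag{7}$$
Let $\mathcal P_t$ be the event that fewer than $n_{\ell^*}$ records have been collected before round $t>n$. On this event, the round explores with probability $1/2$. So $\sum_{t>n}\frac12\mathbb P(\mathcal P_t)\le\mathbb E\,n_{\ell^*}-n$.

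**(3) Ex-ante regret.** Put $\tilde x_t=\frac12(Y_t^0+Y_t^{\ell^*})$. The depth is independent of $\omega$, so on $\mathcal E$ Lemma 2 gives
$$\mathbb E[\tilde x_t\mid\omega]=(1-q)Y_t^0+\sum_{\ell\ge1}w_\ell Y_t^\ell=X_t^K .$$
Also $|O_s(x_t,\theta)-O_s(\tilde x_t,\theta)|\le\frac12\mathbf 1_{\mathcal P_t}$. Outcomes are linear in $x$ and shortfalls are at most one, so (5) yields
$$\mathbb E\,d_{t,s}\le\mathbb E\,e_t+\tfrac12\mathbb P(\mathcal P_t)+\mathbb P(\mathcal E^c).$$
The right side is nonnegative. Sum it over $t>n$, add $n$ for the initial rounds, and apply (6) and (7). Since $\sqrt{HT}\le n+HT/n$, we get $\mathcal R_{\rm ante}=\widetilde O(n+HT/n)$.

**(4) Regret on the realized history.** On $\mathcal E\cap\{\ell^*=0\}$, we have $x_t=Y_t^0$ for $t>n$. Its outcomes are within $q$ of those of $X_t^K$, so $d_{t,s}\le e_t+q$ for all $s$. The complementary event has probability at most $2q+O(1/T)$. Hence
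$$\mathcal R_{\rm post}\le n+\sum_{t>n}\mathbb E\,e_t+3qT+O(1)=\widetilde O\big(n+HT/\sqrt n\big).\qquad∎$$

### B.3. Instances with a Large Condition Number

Explore for $k=\lceil T^{2/3}\rceil$ rounds, and put $\rho=\sqrt{A/k}$ and $\hat\theta=\hat\theta(k)$. Then commit to an optimal solution of $\mathrm{LP}(\hat\theta,b(\hat\theta)-3BM\rho)$, or to any recommendation if this program is infeasible.

If $\|\hat\theta-\theta\|\le\rho$, then by (1) all outcomes under $\hat\theta$ and $\theta$ differ by at most $2BM\rho$. So $x^\star$ is feasible for the program, and every shortfall of the committed solution is at most $6BM\rho$. By Lemma 1, $\mathcal R_{\rm ante}=\widetilde O(T^{2/3})$ on every feasible instance.

## C. Proof of Theorem 2

In this appendix, positive constants may depend on the market, the fairness levels and the item-fair rule. They do not depend on $H$, $T$, the algorithm, or the small parameter $\Delta$ below.

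### C.1. The Instances

Choose $\underline y<a<h<\overline y$ with $u(a)=\delta^{\mathtt U}u(h)$. This is possible by the hypothesis on $\delta^{\mathtt U}$. Let $\underline b>0$ be the least item entitlement over the compact set $\Theta$. Fix $\zeta>0$ with
$$a-3\zeta>\underline y,\qquad 3B\zeta\le\underline b\,(u(h)-u(a))/4,$$
and let $\alpha=\kappa\zeta/16$. For small $\Delta>0$, define $\theta^0\in\Theta$ by $p_1=(1-\delta^{\mathtt I})\underline y/4$ and
$$y=\begin{pmatrix}a&a-\zeta\\a+\Delta&y_{22}\\h&h\end{pmatrix},\qquad y_{22}=\begin{cases}a-2\zeta+(1+2\alpha)\Delta&\text{for visibility},\\[2pt](a+\Delta)(a-\zeta)/(a-\alpha\Delta)&\text{for marketshare}.\end{cases}$$
Both user entitlements at $\theta^0$ equal $u(a)$.

For any instance, define
$$\lambda_i=\frac{y_{12}-r_iy_{i2}}{g(y_{i2})},\qquad \phi_i=r_iy_{i1}+\lambda_ig(y_{i1}),\qquad \psi=\phi_1-\phi_2,\qquad \nu=u(y_{21})-u(y_{11}).$$
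Here $\lambda_i$ is the subsidy that makes the platform indifferent among the items for type 2, and $\phi_i$ is the subsidized revenue from type 1. In particular $\lambda_1=0$. Substitution shows that $\phi=(a,\ a-\alpha\Delta,\ a-\zeta)$ at $\theta^0$. For every $x$ and $\mu$,
$$\mathrm{rev}(x)+\lambda_2O^{\mathtt I}_2(x)+\lambda_3O^{\mathtt I}_3(x)+p_1\mu\,O^{\mathtt U}_1(x)=V_\mu-p_1(\psi-\mu\nu)x_{21}-p_1G_\mu x_{31},\tag{8}$$
where $V_\mu=p_2y_{12}+p_1(y_{11}+\mu u(y_{11}))$ and $G_\mu=\phi_1-\phi_3-\mu(u(y_{31})-u(y_{11}))$.

**Lemma 3 (Solutions near $\theta^0$).** *There is $c_1>0$ such that the following holds for all small $\Delta$. If $\theta\in\Theta$ is within $c_1\Delta$ of $\theta^0$ and $b$ is within $c_1\Delta$ of $b(\theta^0)$, then $\mathrm{LP}(\theta,b)$ has the unique optimal solution*
$$x_{21}=\frac{(b^{\mathtt U}_1-u(y_{11}))^+}{\nu},\qquad x_{31}=0,\qquad x_{22}=\frac{b^{\mathtt I}_2-p_1g(y_{21})x_{21}}{p_2g(y_{22})},\qquad x_{32}=\frac{b^{\mathtt I}_3}{p_2g(y_{32})},\tag{9}$$
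*with item 1 receiving the remaining traffic. Moreover,*
$$\tfrac12\kappa\Delta\le\nu\le2B\Delta,\qquad\tfrac12\alpha\Delta\le\psi\le2\alpha\Delta,\qquad0<\lambda_2,\lambda_3\le1/\underline y,\qquad\psi/\nu\le\zeta/4,\tag{10}$$
*and $G_\mu\ge\zeta/4$ for $0\le\mu\le\psi/\nu$.*

*Proof.* The $\lambda_i$ and $\phi_i$ are Lipschitz on $\Theta$. At $\theta^0$, the values $\lambda_2,\lambda_3$ stay bounded away from zero as $\Delta\to0$. So for small $c_1$ and $\Delta$, the first three bounds in (10) hold and $\phi_1-\phi_3\ge\zeta/2$. Then $\psi/\nu\le4\alpha/\kappa=\zeta/4$, and the bound on $G_\mu$ follows from $0<u\le1$.

*Feasibility.* We have $x_{21}\le2(B+1)c_1/\kappa$, which is below $\underline b/2$ for small $c_1$. So $x_{21}<1$, and $x_{22},x_{32}>0$ for small $\Delta$. The constraints of items 2 and 3 hold with equality, and that of type 1 holds.

Since $f^{\mathtt I}$ has unit column sums, at $\theta^0$ we have
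$$\sum_i\frac{b^{\mathtt I}_i}{p_2g(y_{i2})}\le\delta^{\mathtt I}\Big(1+\frac{p_1}{p_2\underline y}\Big)\le\delta^{\mathtt I}\Big(1+\frac{1-\delta^{\mathtt I}}3\Big)<1 .$$
For small $\Delta$, the left side remains below one at $(\theta,b)$. Hence $x_{12}>b^{\mathtt I}_1/(p_2g(y_{12}))>0$, and the constraint of item 1 holds.

Finally, $x_{32}\ge\underline b-c_1\Delta$, and every purchase probability of type 2 is at least $a-3\zeta$. Thus, for small $\Delta$,
$$O^{\mathtt U}_2(x)\ge u(a)-3B\zeta+x_{32}\big(u(y_{32})-u(a)\big)\ge u(a)+\tfrac12\underline b\,\big(u(h)-u(a)\big)>b^{\mathtt U}_2 .$$

*Optimality.* Take $\mu=0$ if $b^{\mathtt U}_1\le u(y_{11})$, and $\mu=\psi/\nu$ otherwise. The point (9) maximizes (8), and every constraint with a positive multiplier is tight. So (9) is optimal.

By complementary slackness, every optimum has $x_{31}=0$ and tight constraints for items 2 and 3. It also has $x_{21}=0$ if $\mu=0$, and a tight constraint for type 1 if $\mu>0$. These conditions determine (9). ∎

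The solution (9) is $O(1/\Delta)$-Lipschitz in $b$. So there is a constant $C_1\ge\max\{1,2/c_1\}$ such that every instance within $c_1\Delta/(2B)$ of $\theta^0$ is feasible and $(C_1/\Delta)$-conditioned. Set
$$\Delta=\frac{C_1}{\min\{H,T^{1/3}\}},\qquad\varepsilon=\frac{c_1}{2B}(\Delta T)^{-1/2}.$$
Then $\Delta$ is as small as required if $H_0$ and $T_0$ are large. Also $\varepsilon\le c_1\Delta/(2B)$, because $\Delta^3T\ge1$. Let $\theta^1$ agree with $\theta^0$ except that $y_{31}=h+\varepsilon$. Both instances are feasible and $H$-conditioned.

### C.2. Bounding the Regret

Suppose that $\mathcal R_{\rm net}\le R$ on both instances, where $R\ge0$. Let
$$Z=\frac1T\sum_tx_{t,21}\in[0,1],\qquad Q=\sum_tx_{t,31},$$
and write $\mathbb E_k$ for expectation under $\theta^k$.

**(1) Consequences of low regret.** Use the multiplier $\mu$ from the proof of Lemma 3, which is $0$ at $\theta^0$ and $\psi/\nu$ at $\theta^1$. Subtract (8) at $x_t$ from (8) at $x^\star$. The left side becomes a combination of shortfalls with bounded nonnegative coefficients. Summing over $t$ and taking expectations gives
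$$p_1(\psi-\mu\nu)\,T\,\mathbb E_kZ+p_1G_\mu\,\mathbb E_kQ\le(1+\lambda_2+\lambda_3+p_1\mu)R .$$
By Lemma 3, there is therefore a constant $C$ with
$$\mathbb E_0Z\le\frac{CR}{\Delta T},\qquad\mathbb E_0Q\le CR,\qquad\mathbb E_1Q\le CR .\tag{11}$$

At $\theta^1$, type 1 is entitled to at least $u(a)+\delta^{\mathtt U}\kappa\varepsilon$, while $O^{\mathtt U}_1(x)\le u(a)+\nu x_{21}+x_{31}$. Its expected cumulative shortfall is at most $R$, so
$$\nu T\,\mathbb E_1Z\ge\delta^{\mathtt U}\kappa\varepsilon T-(C+1)R .\tag{12}$$
Let $m=\delta^{\mathtt U}\kappa\varepsilon/\nu$, which is of order $\varepsilon/\Delta$. By (11) and (12), there is $c_2>0$ such that $R\le c_2\varepsilon T$ implies $\mathbb E_0Z\le m/8$ and $\mathbb E_1Z\ge m/2$.

**(2) Information.** The instances differ only in the pair $(3,1)$, which occurs $p_1\mathbb E_0Q$ times in expectation under $\theta^0$. If $R\le c_2\varepsilon T$, Lemma 5 gives
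$$\frac m8\le\Big(\sqrt{\mathbb E_1Z}-\sqrt{\mathbb E_0Z}\Big)^2\le p_1\,\mathbb E_0Q\cdot\mathrm{kl}(h,h+\varepsilon)\le C'R\,\varepsilon^2 .$$
In all cases, then, $R\ge c_3\min\{\varepsilon T,\ 1/(\varepsilon\Delta)\}$. Both terms are of order $\sqrt{T/\Delta}$, which is of order $\min\{\sqrt{HT},T^{2/3}\}$. ∎

## D. Proof of Proposition 4

Fix $\theta',b,b'$ and $x$ as in Definition 1. All outcomes below are evaluated at $\theta'$, whose coordinates we write as $(p,y)$. Choose an optimal $x'$ of $\mathrm{LP}(\theta',b')$ that minimizes $\|x'-x\|_1$, and put $D=x'-x$. Call a nonzero matrix $P$ *conformal* if its columns sum to zero and $P_{ij}D_{ij}>0$ wherever $P_{ij}\ne0$.

**Lemma 4 (Exchange).** *There is no conformal $P$ such that, for all small $\eta>0$, $x+\eta P$ meets the thresholds $b$ and $x'-\eta P$ meets the thresholds $b'$.*

*Proof.* Both points lie in $\Delta_N^M$ for small $\eta$. Optimality of $x$ gives $\mathrm{rev}(P)\le0$, and optimality of $x'$ gives $\mathrm{rev}(P)\ge0$. So $x'-\eta P$ is optimal and strictly closer to $x$, a contradiction. ∎

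A *transfer* moves traffic of a type $j$ from item $i$ to item $k$, where $D_{ij}<0<D_{kj}$. Every column of $D$ is a nonnegative combination of transfers.

### D.1. Items Only

Put $L_{ij}=p_jg(y_{ij})\ge\underline p\,\underline y$, and view each transfer as an arc $i\to k$. Consider a path or cycle $i_0\to\dots\to i_m$ with types $j_1,\dots,j_m$. A *push* performs these transfers in amounts that leave the outcomes of $i_1,\dots,i_{m-1}$ unchanged. Pushes are conformal. A push that takes outcome $\varphi$ from $i_0$ delivers $G\varphi$ to $i_m$, where
$$G=\prod_{k=1}^m\frac{L_{i_kj_k}}{L_{i_{k-1}j_k}}$$
is its *gain*. Under visibility, every gain is one. Under marketshare, $\mathrm{rev}=\sum_ir_iO^{\mathtt I}_i$. In that case no perturbation of $x$ or $x'$ within $\Delta_N^M$ can raise one outcome and leave the others unchanged.

**There are no cycles.** A cycle of gain one changes no outcome, contradicting Lemma 4. Under marketshare, a cycle of gain above one raises a single outcome when added to $x$. A cycle of gain below one does so when subtracted from $x'$.

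**Every path has gain in $[\underline y,1/\underline y]$.** Only marketshare needs proof. Perturb $x$ by a small push along the path, but send the last transfer to $i_0$ instead of $i_m$. Only the outcome of $i_0$ changes, and it changes by $(GL_{i_0j_m}/L_{i_mj_m}-1)\varphi$. This cannot be positive, so $G\le1/\underline y$. The same argument for $x'$ and the reversed path gives $1/G\le1/\underline y$.

**Decomposition.** Call an item a *loser* if its outcome is lower under $x'$ than under $x$, and a *gainer* if it is higher. We claim that $D$ is a sum of pushes along paths from losers to gainers.

Write $D$ as a sum of transfers. While transfers remain, acyclicity gives an item with outgoing and no incoming transfers, which is a loser. Any item that receives a transfer and is not a gainer also sends one. So we can follow transfers until we reach a gainer. Subtract the largest push along this path that keeps all transfers nonnegative and reverses the sign of no net change. Each step eliminates a transfer or a net change, so the process ends. The pushes starting at a loser account exactly for its loss, and those ending at a gainer account exactly for its gain.

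**Conclusion.** By Lemma 4, each of these paths satisfies $O^{\mathtt I}_{i_0}(x)=b_{i_0}$ or $O^{\mathtt I}_{i_m}(x')=b'_{i_m}$. In the first case, the total loss of $i_0$ is at most $b_{i_0}-b'_{i_0}$. In the second, the total gain of $i_m$ is at most $b'_{i_m}-b_{i_m}$.

Charge each push the outcome that it moves at one such tight end. The charges sum to at most $N\|b-b'\|$. By the gain bound, applied to subpaths, the outcome carried at any point of a push is at most $1/\underline y$ times its charge. So its entries are at most $1/(\underline p\,\underline y^2)$ times its charge in absolute value. Hence $\|D\|\le N\|b-b'\|/(\underline p\,\underline y^2)$. ∎

### D.2. Users Only

The program separates over types. Fix a type $j$ whose column of $D$ is nonzero, and drop the index $j$. Put $u_i=u(y_i)$ and $v_i=r_iy_i$. The program for this type maximizes $\sum_iv_ix_i$ subject to $O(x)=\sum_iu_ix_i\ge b$.

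**Multipliers are bounded.** At $\theta$, the best utility exceeds the entitlement by at least $2\sigma$. Since $(B+1)/H\le\sigma$, we have $b,b'\le\max_iu_i-\sigma$. Let $\mu$ be an optimal dual multiplier for $b$. Strong duality gives $\max_i(v_i+\mu u_i)-\mu b\le1$, so $0\le\mu\le1/\sigma$. The same holds for a multiplier $\mu'$ for $b'$.

**Every transfer changes utility substantially.** Consider a transfer $i\to k$. By Lemma 4, $u_i\ne u_k$. Since $x_i>0$ and $x'_k>0$, item $i$ maximizes $v+\mu u$ and item $k$ maximizes $v+\mu'u$. Thus $v_i-v_k=\mu''(u_k-u_i)$ for some $\mu''$ between $\mu$ and $\mu'$.

This relation is symmetric in $i$ and $k$, so suppose that $u_i<u_k$. Then $y_i<y_k$ and $v_i\ge v_k$, which forces $r_i>r_k$. Therefore
$$\gamma\,\underline y\le(r_i-r_k)y_i=\mu''(u_k-u_i)+r_k(y_k-y_i)\le\Big(\frac1\sigma+\frac1\kappa\Big)(u_k-u_i).$$
So every transfer satisfies $|u_k-u_i|\ge1/H$.

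**Conclusion.** If two transfers changed utility in opposite directions, a positive combination of them would leave it unchanged, contradicting Lemma 4. So all transfers act in one direction, and $|O(x')-O(x)|\ge\|x'-x\|/H$.

Now apply Lemma 4 to this column of $D$. If $O(x')>O(x)$, the constraint is tight at $x'$, so $O(x')-O(x)\le b'-b$. If $O(x')<O(x)$, it is tight at $x$, so $O(x)-O(x')\le b-b'$. In both cases $\|x'-x\|\le H|b-b'|$. ∎

## E. Proofs of Propositions 2, 3 and 5

### E.1. Proof of Proposition 2

Let $\chi(\theta)=1/H(\theta)$. Suppose that $\theta$ is $H$-conditioned and that $1/H'=1/H-B\|\theta-\theta'\|>0$. The neighborhoods in Definition 1 for $(\theta',H')$ lie inside those for $(\theta,H)$, so $\theta'$ is $H'$-conditioned. Hence $\chi$ is $B$-Lipschitz.

Begin by exploring. At the counts $k=1,4,16,\ldots\le T^{2/3}$, compute $\hat\chi=\chi(\hat\theta(k))$. As soon as $\hat\chi\ge3B\sqrt{A/k}$, start FORD afresh with $H=2/\hat\chi\le T^{1/3}$. If this never happens, use Appendix B.3.

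Except with probability $O(1/T)$, all these estimates satisfy the bound of Lemma 1. In that case, the test succeeds as soon as $\chi(\theta)\ge4B\sqrt{A/k}$. The pilot therefore lasts $\widetilde O(\min\{H(\theta)^2,T^{2/3}\})$ rounds, which is within the claimed bound. If the test succeeds, then $H(\theta)<H\le\frac83H(\theta)$. If it never succeeds, then $T^{2/3}=\widetilde O(\sqrt{H(\theta)T})$. Apply Theorem 1 or Appendix B.3 conditionally on the pilot, and average using the convexity of the positive part.

If $u$ is real-analytic, each minor of the constraint matrix of $\mathrm{LP}(\theta,b)$ either vanishes identically or is nonzero almost everywhere. Near almost every $\theta$, the set of nonsingular square submatrices is therefore constant, and their inverses are bounded. Lemma 6 then gives $H(\theta)<\infty$. ∎

### E.2. Proof of Proposition 3

Let $x^\circ$ mix the item-fair solution, the users' favorite items and the uniform recommendation, with weights $\delta^{\mathtt I}$, $\delta^{\mathtt U}$ and $1-\delta^{\mathtt I}-\delta^{\mathtt U}$. It exceeds every entitlement in $\mathcal S$ by at least $\sigma_0$.

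Let $\bar R=\widetilde O(\sqrt{HT})$ be the bound of Theorem 1 for condition number $2H$, and put $\eta=\bar R/T$. For large $T$, we have $\eta\le\min\{\sigma_0,1/(2H)\}$. Run FORD with input $2H$ and entitlements $b+\eta$. The instance is $2H$-conditioned for these entitlements. The point $(1-\eta/\sigma_0)x^\star+(\eta/\sigma_0)x^\circ$ meets them and has revenue at least $b_0(\theta)-\eta/\sigma_0$.

By Theorem 1, each $s\in\mathcal S$ receives at least $T(b_s+\eta)-\bar R=Tb_s$ in expectation. The expected revenue regret is at most $\bar R(1+1/\sigma_0)$. ∎

### E.3. Proof of Proposition 5

Take $a,h$ as in Appendix C, and choose $\underline y<y_1<a<y_2<h$. Let $\mu=\underline y/4$, $r_1=1$ and $r_3=\underline y/2$. Define $r_2\in(0,1)$ by $r_2y_2=y_1-\mu(u(y_2)-u(y_1))$. Let $y_3=h$ in $\theta^0$ and $y_3=h+\varepsilon$ in $\theta^1$, where $\varepsilon=c_0/\sqrt R$ for a small constant $c_0$.

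The entitlements $b^0=u(a)$ and $b^1\ge b^0+\delta^{\mathtt U}\kappa\varepsilon$ lie in $(u(y_1),u(y_2))$. In both instances the optimum mixes items 1 and 2, and
$$\mathrm{rev}(x,\theta^k)+\mu O(x,\theta^k)=b_0(\theta^k)+\mu b^k-G_kx_3,\qquad G_k\ge\underline y/4 .\tag{13}$$
Thus $\mathbb E_k\sum_tx_{t,3}=O(R)$. By Lemma 5 and Pinsker's inequality, the two laws are within total variation $1/4$ when $c_0$ is small.

Let $W=\frac1T\sum_tO(x_t,\theta^0)$, and let $F$ be the larger of the two values of $\mathcal R_{\rm post}$. By (13) and the bound on revenue regret, $\mathbb E_0(W-b^0)\le R/(\mu T)$. Also $\mathbb E_0(b^0-W)^+\le F/T$. Adding these, and using $O(x,\theta^1)\le O(x,\theta^0)+x_3$ for the second instance, we get
$$\mathbb E_0(W-b^0)^+\le\frac{F+O(R)}T,\qquad\mathbb E_1(b^1-W)^+\le\frac{F+O(R)}T .$$
The event $E=\{W\ge(b^0+b^1)/2\}$ satisfies $\mathbb P_0(E)+\mathbb P_1(E^c)\ge3/4$. So the two left sides sum to at least $\frac38\delta^{\mathtt U}\kappa\varepsilon$, which proves the claim. ∎

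## F. Supplementary Lemmas

**Lemma 5 (Change of measure; Garivier et al. 2019, Section 2).** *Let $\mathbb P_0,\mathbb P_1$ be the laws of an algorithm's observations and internal randomness under two instances that differ in one purchase probability, equal to $y$ and $y'$ respectively. Let $n'$ count the rounds in which that pair occurs. For every $[0,1]$-valued function $Z$ of these data,*
$$\mathbb E_0[n']\,\mathrm{kl}(y,y')=\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathrm{kl}(\mathbb E_0Z,\mathbb E_1Z).$$

Here $\mathrm{kl}$ is the Bernoulli divergence. We use the lemma together with the standard bounds
$$(\sqrt s-\sqrt{s'})^2\le\mathrm{kl}(s,s')\le\frac{(s-s')^2}{s'(1-s')} .$$

**Lemma 6 (Sensitivity of linear programs; Schrijver 1986, Theorem 10.5).** *Let $\mathsf A$ be a matrix with $d$ columns such that the inverse of every nonsingular square submatrix has entries at most $\beta$ in absolute value. Suppose that $\max\{c^\top x:\mathsf Ax\le b\}$ and $\max\{c^\top x:\mathsf Ax\le b'\}$ are both finite. Then every optimal solution of the first program is within $d\beta\|b-b'\|$ of an optimal solution of the second.*
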